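\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Shc}{\hat{\mathcal{S}}}
\newcommand{\sh}{\hat{s}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\e}{\epsilon}
\newcommand{\pen}{P_e^{(n)}}
\newcommand{\CSC}{C_{\mathrm{SC}}}

\begin{document}

\title{Action Dependent Strictly Causal State Communication:
A Short Proof for Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter influences the state of a finite-alphabet memoryless channel
through its actions and learns that state strictly causally. The receiver must
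decode a message and estimate the state. The capacity--distortion function of
this problem was characterized by Choudhuri and Mitra. A short, self-contained
proof of their theorem is given. Achievability uses a random tree code with one
threshold test, and needs no binning, no terminating block, and no covering or
packing lemma. The converse bounds a single conditional entropy from both sides.
It needs neither the Csisz\'ar sum identity nor concavity of the tradeoff. The
same proof determines the tradeoff when the actions may depend on past states,
and corrects one term in the formula previously stated for that case.
\end{abstract}

\section{Introduction}

Picture a mobile sensor that reports to a base station. Where the sensor chooses
to go affects the conditions on its link, and it learns those conditions only
after it has transmitted through them. The station wants the sensor's data, and
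it also wants a record of the conditions. How much data rate does an accurate
record cost?

Channels whose state depends on an action were introduced by
Weissman~\cite{Weissman}. The tradeoff between rate and state estimation, without
actions, was studied for an encoder that knows the state
noncausally~\cite{SCCK}, not at all~\cite{ZVM}, or strictly
causally~\cite{CKM}. Choudhuri and Mitra~\cite{CM} joined the two models and
characterized the capacity--distortion function in the strictly causal case.
Their theorem is the subject of this paper.

The scheme sketched in~\cite{CM} is a block Markov code with Wyner--Ziv binning.
Its analysis, written out in~\cite{CKM} for the case without actions, calls on
the covering, conditional typicality and packing lemmas and on the Wyner--Ziv
error analysis, and then eliminates two auxiliary rates. The converse
in~\cite{CM} uses the Csisz\'ar sum identity twice, a data processing lemma for
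estimation, and concavity of the tradeoff. Recent treatments of related
models~\cite{LADMB,LN} also rely on block Markov coding with binning.

The proof below uses none of these lemmas. In the direct part each message owns a
random tree, the states steer the encoder down that tree, and the decoder looks
for any path that explains the outputs. The analysis uses the law of large
numbers and the inequalities of Jensen and Markov. It includes the case in which
the information constraint of the theorem holds with equality. In the converse
the auxiliary variable is the decoder's own estimate with one output left blank.
Its alphabet does not grow with the block length, and one lower bound on
$H(Y^n|M)$ gives both the rate bound and the information constraint.

The ingredients have precedents. Sending one long message, compressing without
binning and decoding all blocks jointly are ideas from noisy network
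coding~\cite{LKEC}. Li, Simeone and Yener~\cite{LSY} applied them to strictly
causal states, without a reconstruction requirement, and theirs is the closest
earlier scheme that we know. Counting wrong paths by their point of departure is
classical for tree codes~\cite{Gallager}. Our encoder picks edges by the
likelihood rule~\cite{YAG,SCP}, and its analysis by Jensen's inequality is due to
Yassaee, Aref and Gohari~\cite{YAG}. Function-valued auxiliary variables go back
to Shannon's strategies and were used for the Wyner--Ziv problem by
Willems~\cite{Willems}; see also~\cite[Sec.~III-A]{WK}. We also do not claim the
idea of letting the auxiliary variable depend on both past and future outputs;
compare the treatment of feedback by Bross and Lapidoth~\cite{BL}. Our
contribution is the short proof assembled from these ideas.

Section~II states and proves the theorem. Section~III treats adaptive actions,
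Section~IV gives two examples, and Section~V concludes.

\section{Problem Setup and Main Result}

The action, input, state, output and reconstruction alphabets
$\Ac,\Xc,\Sc,\Yc,\Shc$ are finite. (Remark~\ref{rem:alphabet} covers infinite
$\Shc$.) We are given conditional pmfs $p(s|a)$ and $p(y|x,s)$, and a distortion
measure $d:\Sc\times\Shc\to[0,\infty)$ with largest value $d_{\max}$. Logarithms
are to base two. For $R\ge0$, a $(2^{nR},n)$ code has
\begin{itemize}
\item a message $M$, uniform on $\{1,\dots,\lceil2^{nR}\rceil\}$,
\item an action encoder $a^n(m)$,
\item a channel encoder $x_i(m,s^{i-1})$, $1\le i\le n$, and
\item a decoder with outputs $\hat m(y^n)$ and $\sh^n(y^n)$.
\end{itemize}
The states and outputs have the law
\begin{equation}\label{eq:law}
p(s^n,y^n|m)=\prod_{i=1}^n p(s_i|a_i)\,p(y_i|x_i,s_i),
\end{equation}
where $a_i=a_i(m)$ and $x_i=x_i(m,s^{i-1})$. The pair $(R,D)$ is
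\emph{achievable} if some sequence of $(2^{nR},n)$ codes has message error
probability $\pen\to0$ and
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E\, d(S_i,\Sh_i)\le D .
\]
The capacity--distortion function $\CSC^A(D)$ is the supremum of such $R$. A
supremum or maximum over an empty set is $-\infty$.

\begin{theorem}[Choudhuri and Mitra~\cite{CM}]\label{thm:main}
For finite alphabets and every $D\ge0$,
\[
\CSC^A(D)=\max\bigl(I(U,A,X;Y)-I(U,X;S|A)\bigr).
\]
The maximum ranges over the joint pmfs
\begin{equation}\label{eq:form}
p(a)\,p(x|a)\,p(s|a)\,p(u|x,s,a)\,p(y|x,s)
\end{equation}
and the estimates $\Sh=\sh(U,X,A,Y)$ that satisfy $\E\,d(S,\Sh)\le D$ and
$I(U,X;Y|A)\ge I(U,X;S|A)$.
\end{theorem}

Both halves of the proof concern one quantity, written in two ways:
\begin{align}
\Phi&=I(U;S|A,X)+H(Y|U,A,X)\label{eq:phi1}\\
&=H(S,Y|A,X)-H(S|U,A,X,Y).\label{eq:phi2}
\end{align}
Indeed, the Markov chain $U\to(A,X,S)\to Y$ gives
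$I(U;S|A,X)=H(S,Y|A,X)-H(S,Y|U,A,X)$, and the chain rule
turns~\eqref{eq:phi1} into~\eqref{eq:phi2}. Since $I(X;S|A)=0$, the theorem says
that
\begin{equation}\label{eq:restated}
\begin{split}
\CSC^A(D)=\max\{&H(Y)-\Phi:\\
&\Phi\le H(Y|A),\ \E\,d(S,\Sh)\le D\}.
\end{split}
\end{equation}

Replacing $U$ by the map $y\mapsto\sh(U,X,A,y)$ preserves the
form~\eqref{eq:form} and the estimate, and by~\eqref{eq:phi2} it cannot increase
$\Phi$. So it suffices to consider $U$ in the finite set $\Shc^{\Yc}$ of maps from
$\Yc$ to $\Shc$, with $\Sh=U(Y)$. Let $\mathcal P$ be the set of
pmfs~\eqref{eq:form} with this alphabet. It is compact, being a continuous image
of a product of simplices, and every quantity in~\eqref{eq:restated} is continuous
on it. Hence the maximum is attained whenever the constraints can be met.

\subsection{Proof of Achievability}

Fix a choice with finite $U$ that meets the constraints
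in~\eqref{eq:restated}. Note that $H(Y)-\Phi\ge0$. Fix a rate $R$ with $R=0$ or
$0<R<H(Y)-\Phi$, and fix $\e\in(0,1)$.

We first arrange that \emph{either $\Phi<H(Y|A)$ or $U$ is constant}. Put
$\rho=I(U;S|A,X,Y)$. If $\rho>0$, erase $U$ with probability $\e$, independently
of everything else, and use an arbitrary estimate on an erasure.
By~\eqref{eq:phi2}, this lowers $\Phi$ by $\e\rho$. If $\rho=0$, then
$p(s|u,a,x,y)=p(s|a,x,y)$, so an estimate that minimizes the conditional expected
distortion need not depend on $u$. We may then make $U$ constant without changing
$\Phi$. In both cases the law of $(A,X,S,Y)$ is unchanged and
$\E\,d(S,\Sh)\le D+\e d_{\max}$.

Write $\alpha=I(U;S|A,X)$ and $\beta=H(Y|U,A,X)$, so that $\Phi=\alpha+\beta$.
Choose $\delta>0$ such that
\begin{align}
R+\Phi+6\delta&\le H(Y)&&\text{if $R>0$},\label{eq:slack1}\\
\Phi+6\delta&\le H(Y|A)&&\text{if $U$ is not constant}.\label{eq:slack2}
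\end{align}
Then fix an integer $b$ with $\e b\delta\ge\alpha+5\delta$. Divide the $n$ channel
uses into $b$ blocks of length $\ell=\lfloor n/b\rfloor$. In the fewer than $b$
remaining positions, use arbitrary actions, inputs and estimates. Bold letters
denote blocks, and $p$ applied to blocks denotes the product pmf. Let
$L=\lceil2^{\ell(\alpha+2\delta)}\rceil$, except that $L=1$ if $U$ is constant.
We take $n$ so large that $L\le2^{\ell(\alpha+3\delta)}$.

\medskip\noindent\textbf{Codebook generation.}
Give each message $m$ an $L$-ary tree of depth $b$, and action blocks
$\av_1(m),\dots,\av_b(m)$ drawn from $p(\av)$. For $1\le j\le b$, label each node
at depth $j-1$ with a block $\xv$ drawn from $p(\xv|\av_j(m))$. Label each of the
$L$ edges leaving that node with a block $\uv$ drawn from $p(\uv|\av_j(m),\xv)$.
All draws are independent apart from the stated conditioning. A \emph{path} runs
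from a root to a leaf, and so it carries one triple $(\av,\xv,\uv)$ per block.

\medskip\noindent\textbf{Encoding.}
Start at the root of tree $m$. In block $j$, take the actions $\av=\av_j(m)$ and
send the label $\xv$ of the current node. When the block ends, its states $\sv$
are known. Follow one outgoing edge, chosen with probability proportional to the
weight
\[
w(\uv)=\frac{p(\uv|\av,\xv,\sv)}{p(\uv|\av,\xv)}
\]
of its label. If all weights vanish, follow the first edge. The $b$ chosen edges
form the \emph{true path}. The random choices are driven by $b$ independent
uniform variables, which we count as part of the codebook. Each codebook thus
defines a deterministic, strictly causal code.

\medskip\noindent\textbf{Decoding.}
A path \emph{passes} if, in every block, its triple and the received block $\yv$
satisfy
\begin{equation}\label{eq:test}
p(\yv|\av,\xv,\uv)\ge2^{-\ell(\beta+\delta)}.
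\end{equation}
The decoder takes the first passing path in a fixed ordering of the paths of all
trees, or a default path if none passes. It declares the message that owns this
path, and applies $\sh$ letter by letter to the path's triples and the outputs.

\medskip\noindent\textbf{Analysis of the true path.}
Call a tuple $(\av,\xv,\sv,\uv,\yv)$ of positive probability under $p$
\emph{good} if it satisfies~\eqref{eq:test}, its average distortion under $\sh$
is at most $\E\,d(S,\Sh)+\e$, and
\begin{gather*}
w(\uv)\le2^{\ell(\alpha+\delta)},\qquad
p(\yv)\le2^{-\ell(H(Y)-\delta)},\\
p(\yv|\av)\le2^{-\ell(H(Y|A)-\delta)} .
\end{gather*}
By the weak law of large numbers, the good tuples have total probability
$1-o(1)$ under $p$ as $n\to\infty$.

Consider any block of the actual transmission. The labels it uses have not been
consulted in earlier blocks. So $(\av,\xv,\sv)$ has law $p$, and given this triple
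the edge labels $\mathbf U_1,\dots,\mathbf U_L$ are i.i.d.\ with law
$p(\uv|\av,\xv)$. In particular $\E\,w(\mathbf U_k)=1$. By symmetry and Jensen's
inequality, the chosen label equals a given $\uv$ of positive weight with
conditional probability
\begin{multline*}
L\,p(\uv|\av,\xv)\;\E\,\frac{w(\uv)}{w(\uv)+\sum_{k=2}^Lw(\mathbf U_k)}\\
\ge p(\uv|\av,\xv,\sv)\,\frac{L}{w(\uv)+L-1}.
\end{multline*}
If $U$ is constant, the last fraction equals $1$. Otherwise it is at least
$1/(1+2^{-\ell\delta})$ on good tuples. Given $(\av,\xv,\sv,\uv)$, the output has
law $p(\yv|\xv,\sv)$. Each good tuple therefore occurs with at least
$1/(1+2^{-\ell\delta})$ times its probability under $p$. Since $b$ is fixed, all
$b$ blocks of the true path are good with probability $1-o(1)$. In that case the
true path passes.

\medskip\noindent\textbf{Analysis of the other paths.}
Condition on the message, its action blocks, the true path, the labels of its
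nodes and of all edges leaving them, and the states and outputs. Suppose that all
blocks of the true path are good. The transmission consulted no other labels and
no other action blocks, so these still have the law with which they were drawn.

\emph{Wrong tree.} If $R=0$ there is no other tree, so let $R>0$. Along a path in
another tree, the triples are independent with law $p(\av,\xv,\uv)$. In each block
the left side of~\eqref{eq:test} thus has mean $p(\yv)$. By Markov's inequality,
the test succeeds with probability at most $2^{\ell(\beta-H(Y)+2\delta)}$. There
are at most $2^{nR}L^b$ such paths, and $n<b(\ell+1)$. By~\eqref{eq:slack1}, the
probability that any of them passes is at most
\[
2^{bR}\,2^{b\ell(R+\Phi-H(Y)+5\delta)}\le2^{bR-b\ell\delta}\to0 .
\]

\emph{Right tree.} If $U$ is constant there is no other path in this tree, so
suppose it is not. At most $L^t$ paths differ from the true path in exactly their
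last $t$ edges. The last $t-1$ edges of such a path start at nodes off the true
path. In those blocks the pairs $(\xv,\uv)$ are independent with law
$p(\xv,\uv|\av)$. The left side of~\eqref{eq:test} now has mean $p(\yv|\av)$, so
the test succeeds with probability at most $2^{\ell(\beta-H(Y|A)+2\delta)}$.
By~\eqref{eq:slack2}, the probability that any of these paths passes is at most
\[
L\,2^{(t-1)\ell(\Phi-H(Y|A)+5\delta)}\le2^{\ell(\alpha+4\delta-t\delta)} .
\]
By the choice of $b$, the sum of these bounds over $\e b\le t\le b$ is at most
$b\,2^{-\ell\delta}\to0$.

Hence, with probability $1-o(1)$, the decoder finds the right message, and its
path differs from the true one in fewer than $\e b$ blocks, while all blocks of
the true path are good. The average distortion is then at most
\[
(D+\e d_{\max}+\e)+(\e+b/n)\,d_{\max}.
\]
For each $n$, fix a codebook for which this event is at least as likely as it is
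on average. These codes have $\pen\to0$ and expected distortion at most
$D+\e(1+2d_{\max})+o(1)$. Letting $\e$ tend to zero slowly enough with $n$ shows
that $(R,D)$ is achievable. Thus $\CSC^A(D)$ is at least the maximum
in~\eqref{eq:restated}.\hfill$\blacksquare$

\subsection{Proof of the Converse}

Given a $(2^{nR},n)$ code, let $U_i\in\Shc^{\Yc}$ be the map
\[
U_i:\ y\mapsto\sh_i(Y^{i-1},y,Y_{i+1}^n),
\]
so that $\Sh_i=U_i(Y_i)$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of
everything else, and put $(A,X,S,U,Y)=(A_T,X_T,S_T,U_T,Y_T)$. Then
$\E\,d(S,U(Y))$ is the expected distortion of the code.

The pair $(M,S^{i-1})$ determines $(A_i,X_i)$, and given this pair $S_i$ has law
$p(s|A_i)$ by~\eqref{eq:law}. Likewise, $(M,S^n,Y^{i-1},Y_{i+1}^n)$ determines
$(A_i,X_i,S_i,U_i)$, and given it $Y_i$ has law $p(y|X_i,S_i)$. Neither kernel
depends on $i$, so the law of $(A,X,S,U,Y)$ belongs to $\mathcal P$.

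Taking expected logarithms in~\eqref{eq:law} gives
\[
H(S^n,Y^n|M)=nH(S,Y|A,X).
\]
Since $(M,S^{i-1},Y^n)$ determines $(U_i,A_i,X_i,Y_i)$ and conditioning reduces
entropy,
\begin{align*}
H(S^n|M,Y^n)&=\sum_{i=1}^nH(S_i|M,S^{i-1},Y^n)\\
&\le\sum_{i=1}^nH(S_i|U_i,A_i,X_i,Y_i)\\
&\le nH(S|U,A,X,Y).
\end{align*}
Subtracting and using~\eqref{eq:phi2}, we obtain
\[
n\Phi\le H(Y^n|M).
\]
We bound the right side in two ways. Because $M$ determines the actions,
\[
H(Y^n|M)\le\sum_{i=1}^nH(Y_i|A_i)\le nH(Y|A).
\]
By Fano's inequality,
\begin{align*}
H(Y^n|M)&=H(Y^n)-I(M;Y^n)\\
&\le nH(Y)-(1-\pen)nR+1 .
\end{align*}

Now let $(R,D)$ be achievable. Along a subsequence of the codes, the associated
pmfs converge in the compact set $\mathcal P$. The limit satisfies
$\E\,d(S,U(Y))\le D$, $\Phi\le H(Y|A)$ and $R\le H(Y)-\Phi$. This
proves~\eqref{eq:restated}, and with it
Theorem~\ref{thm:main}.\hfill$\blacksquare$

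\begin{remark}\label{rem:general}
The proof of~\eqref{eq:restated} holds word for word if $p(s|a)$ and $p(y|x,s)$
are replaced by arbitrary kernels $p(s|a,x)$ and $p(y|a,x,s)$. The identity
$I(X;S|A)=0$ served only to pass between~\eqref{eq:restated} and the notation of
Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}\label{rem:alphabet}
The size of $\Shc$ is left unspecified in~\cite{CM}. Any one code, and any one
estimator with finite $U$, uses finitely many reconstruction symbols. So both
arguments apply to arbitrary $\Shc$, up to the final use of compactness. They give
$\CSC^A(D)=\lim_{\eta\downarrow0}F(D+\eta)$, where $F$ denotes the right side
of~\eqref{eq:restated} with a supremum over finite $U$.

If $\Shc$ is a compact metric space and each $d(s,\cdot)$ is continuous,
Theorem~\ref{thm:main} holds as stated, with $U$ finite. Given $(A,X)=(a,x)$, the
law of $S$, the entropy of $S$ given $(U,Y)$, and the expected distortion are
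averages over $u$. By Carath\'eodory's theorem, the same averages are obtained by
reweighting at most $|\Sc|+2$ values of $u$. After relabeling these values for
each $(a,x)$, the pmf and the estimator range over a fixed compact set, and the
last step of the converse applies.

Without some such hypothesis the maximum need not exist. Take a constant action,
a binary channel $Y=X$, a fair bit $S$, and squared error on
$\Shc=[0,1]\setminus\{1/2\}$. Then $\CSC^A(1/4)=1$. But $H(Y)-\Phi=1$ forces $S$
to be independent of $(U,X,Y)$, and the distortion then exceeds $1/4$.
\end{remark}

\section{Adaptive Action}

Suppose now that the action may be any function $a_i(m,s^{i-1})$, and write
$\CSC^{AA}(D)$ for the resulting capacity--distortion function.

\begin{theorem}\label{thm:adaptive}
For finite alphabets and every $D\ge0$,
\[
\CSC^{AA}(D)=\max\bigl(I(U,A,X;Y)-I(U,X;S|A)\bigr).
\]
The maximum ranges over the pmfs~\eqref{eq:form} and the estimates
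$\Sh=\sh(U,X,A,Y)$ for which $\E\,d(S,\Sh)\le D$ and the displayed difference is
nonnegative.
\end{theorem}

\begin{IEEEproof}
Regard $(A,X)$ as the input of a channel with a constant action, and
apply~\eqref{eq:restated} by way of Remark~\ref{rem:general}. The quantity $\Phi$
is unchanged, and the information constraint becomes $\Phi\le H(Y)$.
\end{IEEEproof}

\begin{remark}
In~\cite[Theorem~2]{CM} this function is stated, without proof, with
$I(U,X,A;S)$ in place of $I(U,X;S|A)$. The two terms differ by $I(A;S)$, so they
agree when the action does not affect the state. In general the conditioning is
needed. If $Y=S=A$ is binary, one bit per use can be sent with zero Hamming
distortion, whereas $I(U,A,X;Y)-I(U,X,A;S)=0$ for every choice.
\end{remark}

\section{Illustrative Examples}

By~\eqref{eq:phi2}, $\Phi=H(Y|A,X)+\rho$, where $\rho=I(U;S|A,X,Y)$. So
Theorem~\ref{thm:main} maximizes $I(A,X;Y)-\rho$ subject to $\rho\le I(X;Y|A)$
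and the distortion constraint. In both examples below, equality in the
information constraint matters.

\subsection{Output Unaffected by the Input}

Suppose that $p(y|x,s)$ does not depend on $x$. Then $I(X;Y|A)=0$, so every
feasible choice has $\rho=0$. No choice meets the information constraint strictly,
and so achievability cannot be deduced by continuity from the strict case. Our
proof makes $U$ constant, and each tree is a single path. The tradeoff is the
maximum of $I(A;Y)$ over $p(a)$ and $\sh(a,y)$ with $\E\,d(S,\sh(A,Y))\le D$.

\subsection{Binary Channel with Visible Actions}

Let $A$ and $X$ be binary, let $S$ be a fair bit for either action, and use
Hamming distortion. Let $Y=(A,X\oplus Z)$, where $Z$ is an independent
Bernoulli$(q)$ variable with $0<q<1/2$. Write $H_2$ for the binary entropy
function and let $D\le1/2$. Since $S$ is independent of $(A,X,Y)$, Fano's
inequality gives $\rho\ge1-H_2(D)$. Also $I(X;Y|A)\le1-H_2(q)$ and
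$I(A,X;Y)\le2-H_2(q)$. All three bounds are tight when $A$ and $X$ are independent
fair bits and $\Sh=U$ is $S$ flipped with probability $D$. Hence
\[
\CSC^A(D)=1+H_2(D)-H_2(q),\qquad q\le D\le1/2,
\]
and no distortion below $q$ is achievable. At $D=q$ every feasible choice meets
the information constraint with equality, yet $\CSC^A(q)=1$. So the rate need not
vanish at a positive minimum distortion, contrary to part~(3) of
\cite[Corollary~1]{CM}. With adaptive actions, Theorem~\ref{thm:adaptive} extends
the same formula to all $0\le D\le1/2$.

\section{Conclusions}

The theorem of Choudhuri and Mitra is governed by the output entropy $\Phi$ that a
single message occupies per channel use. Every code satisfies
$n\Phi\le H(Y^n|M)$. This entropy must fit within $nH(Y|A)$, and together with the
message it must fit within $nH(Y)$. In the tree code, the same two conditions rule
out early departures from the true path and paths in wrong trees, respectively.

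\end{document}
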